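\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tL}{\widetilde L}
\newcommand{\tw}{\widetilde w}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\nnz}{nnz}

\title{Sparsifying the $\alpha$-th Power of a Graph Laplacian\\
Takes $\Theta(n^{2-1/\alpha})$ Edges for $1\le\alpha\le2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spectral sparsifier approximates a graph Laplacian $L$ with relative error.
It gives no such guarantee for $L^\alpha$ when $\alpha>1$, although these
powers define biharmonic distances, Mat\'ern kernels and higher-order
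smoothness penalties. How many edges must a graph keep so that
$(1-\eps)L^\alpha\preceq\tL^\alpha\preceq(1+\eps)L^\alpha$?

We determine the answer up to absolute constants. For $1\le\alpha\le2$ and
$n^{-1/2}\le\eps\le1/2$, every weighted graph on $n$ nodes has such a
reweighted subgraph with $O(n^{2-1/\alpha}\eps^{-2/\alpha})$ edges, and some
unweighted graphs need that many. For every $\alpha>2$ the worst case jumps to
order $n^2$. Preserving only the pairwise biharmonic distances by a subgraph,
within any fixed factor, takes $\Theta(n^{3/2})$ edges.

The upper bound combines a relative perturbation bound for
powers of the Laplacian with a geometric inequality proved by optimal
transport. The inequality says that in any Euclidean embedding of any weighted
graph, the edges at each node lie near a low-dimensional subspace, with total
error controlled by the Laplacian of the embedding.
\end{abstract}

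\section{Introduction}

Every weighted graph on $n$ nodes has a reweighted subgraph with $O(n/\eps^2)$
edges whose Laplacian satisfies
\[
(1-\eps)L\preceq\tL\preceq(1+\eps)L,
\]
and this count is optimal \cite{ST,SS,BSS,CKST}. Because $x\mapsto x^p$ is
operator monotone for $0\le p\le1$, the same subgraph approximates every power
$L^\alpha$ with $|\alpha|\le1$. This covers cuts, Dirichlet energies and
effective resistances.

Many constructions in graph learning use larger powers. Iterated Laplacian
regularization penalizes $x^\top L^\alpha x$ with $\alpha>1$ \cite{ZB}. Graph
Mat\'ern kernels are negative powers of $tI+L$ \cite{Matern}. The biharmonic
embedding has Gram matrix $L^{-2}$ \cite{LRF,BLNW}. In numerical analysis,
comparability of $\tL^2$ and $L^2$ is called norm equivalence, and it is known
to be strictly stronger than spectral equivalence \cite{FMP}. Operator
monotonicity fails for these powers, so the classical theorems do not apply.

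Krishnagopal \cite{K26} proposed judging a sparsifier by the geometry of the
embeddings computed from it. Her argument expands $L^r-\tL^r$ as a telescoping
sum, bounds each term using $L-\tL$, and carries the error to Gram matrices,
pairwise distances and class statistics. The resulting errors are additive, of
order $\eps\|L\|_2^r$ for $L^r$. They therefore give little information about
smooth signals, on which $L^r$ is far smaller than its norm. This leads to a
question that \cite{K26} does not take up: \emph{how many edges are needed to
preserve $L^\alpha$, and the geometry it defines, with relative error?}

We have not found this question stated as a formal conjecture. To our
knowledge, for every $\alpha>1$ nothing was known beyond the lower bound
$\Omega(n/\eps^2)$ inherited from $\alpha=1$ and the trivial upper bound
$\binom n2$. We close this gap for all $\alpha$.

For $\alpha=2$ the relative error has a similar expansion, normalized by $L$ itself.
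With $\Delta=\tL-L$,
\begin{equation}\label{eq:telescope}
L^{-1}(\tL^2-L^2)L^{-1}
=\Delta L^{-1}+L^{-1}\Delta+(L^{-1}\Delta)(\Delta L^{-1}).
\end{equation}
Only one new quantity appears, namely $\Delta L^{-1}$. Spectral approximation
does not control it, so we choose the sparsifier to make it small.

\paragraph{Contributions.}
\begin{itemize}
\item For $1\le\alpha\le2$ we construct sparsifiers for $L^\alpha$ with
$O(n^{2-1/\alpha}\eps^{-2/\alpha})$ edges. There is no logarithmic factor and
no dependence on the edge weights or the spectral gap
(Theorem~\ref{thm:upper}).
\item We prove a lower bound that matches in both $n$ and $\eps$, and a
quadratic lower bound for $\alpha>2$. Both hold even if new edges may be added
(Theorems~\ref{thm:lower} and~\ref{thm:dense}).
\item We show that subgraphs preserving biharmonic distances have worst-case
size $\Theta(n^{3/2})$ (Corollary~\ref{cor:geometry} and
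Theorem~\ref{thm:biharmonic}).
\item We prove a tangent-space inequality for arbitrary embeddings of weighted
graphs (Theorem~\ref{thm:tangent}), which is the main new tool.
\end{itemize}

\paragraph{Relation to prior work.}
Four lines of work are close to ours. The first is sparsification by
discrepancy. We use the edge-removal scheme of Reis and Rothvoss
\cite{RR20,RR23}, with added linear constraints as in \cite{JRT,LWZ}. Our
contribution to that scheme is a subspace on which $\Delta L^{-1}$ is small.

The second concerns stronger notions of approximation. Sparsifiers of
random-walk polynomials \cite{CCLPT} and singular-value approximation
\cite{APPSV} handle $I-P^r$ for a walk matrix $P$. That operator vanishes to
first order at the bottom of the spectrum, whereas $L^\alpha$ vanishes to order
$\alpha$. The sparsifiers of \cite{BST} keep a prescribed number of eigenpairs
exactly.

The third concerns distances. Dinitz, Krauthgamer and Wagner \cite{DKW}
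conjectured, and Chu et al.\ \cite{Chu} proved, that $\widetilde O(n/\eps)$
edges preserve all effective resistances. Our results show that the biharmonic
analogue is false and identify the correct exponent.

The fourth is the Alexandrov--Bakelman--Pucci and optimal-transport approach to
isoperimetric and Sobolev inequalities \cite{Cabre,BE}, which has discrete
versions \cite{GP}. Theorem~\ref{thm:tangent} borrows its device of
partitioning slopes into contact cells, in the semi-discrete form of
\cite{AHA}. We use the cells to bound a rank, where those works bound a volume.

\section{Preliminaries and Main Results}

\subsection{Setup and Notation}

Let $G=(V,E,w)$ be a connected simple graph with $n\ge2$ nodes, $m$ edges and
positive weights. Put $w_{uv}=0$ for non-edges. Its Laplacian is
$L=\sum_{e}w_eb_eb_e^\top$, where $b_e=e_u-e_v$ for $e=uv$. Let $\Pi$ be the
orthogonal projection onto $\one^\perp$, in the dimension given by context.
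Powers of $L$ are taken on $\one^\perp$ and are zero on constants. Thus $L^{-1}$
is the pseudoinverse and $L^0=\Pi$. We write $\|\cdot\|$ for the Euclidean norm
of a vector, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius
norms. The standard Gaussian measure is $\gamma$.

For $\alpha\ge1$ and $0<\eps<1$, a weighted graph on $V$ with Laplacian $\tL$
is an \emph{$(\alpha,\eps)$-sparsifier} of $G$ if
\begin{equation}\label{eq:def}
(1-\eps)L^\alpha\preceq\tL^\alpha\preceq(1+\eps)L^\alpha .
\end{equation}
Taking the power $1/\alpha$ shows that it is also a $(1,\eps)$-sparsifier. In
particular, it preserves all cut values and weighted degrees within a factor
$1\pm\eps$.

\subsection{Relative Propagation}

Identity~\eqref{eq:telescope} handles $\alpha=2$. For fractional powers we
interpolate between it and the usual spectral error.

\begin{proposition}[Relative stability of powers]\label{prop:powers}
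Let $\alpha=1+\theta$ with $0\le\theta\le1$. Let $\tL=L+\Delta$, where $\Delta$
is symmetric and $\Delta\one=0$. Suppose that
\[
\|L^{-1/2}\Delta L^{-1/2}\|_2\le\delta_0,\qquad
\|\Delta L^{-1}\|_2\le\delta_1,\qquad
\max\{\delta_0,\ \delta_0^{1-\theta}\delta_1^{\theta}\}\le\delta\le\tfrac12 .
\]
Then $e^{-5\delta}L^\alpha\preceq\tL^\alpha\preceq e^{5\delta}L^\alpha$.
\end{proposition}

When $\alpha<2$, the number $\delta_1$ may be much larger than $1$. This is why
fewer edges suffice for smaller $\alpha$. The proof is in
Appendix~\ref{app:powers}.

\subsection{Tangent Spaces}

Consider the biharmonic embedding $z_u=L^{-1}e_u$. If each weight $w_{uv}$ is
multiplied by $1+s_{uv}$, then column $u$ of $L^{-1}\Delta$ equals
$\sum_v s_{uv}w_{uv}(z_u-z_v)$. The vectors in this sum can be long. The next
theorem shows that their long parts lie in a few directions at each node, so a
few linear constraints on $s$ cancel them.

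For an integer $q\ge1$, define positive numbers $\ell,\beta,\kappa$ by
\begin{equation}\label{eq:kappa}
\ell=\ln(4n^2),\qquad 1-e^{-\beta^2}=e^{-2\ell/q},\qquad
\kappa=\kappa(n,q)=\frac{\sqrt{\ln n}}{\beta}.
\end{equation}

\begin{theorem}[Tangent-space inequality]\label{thm:tangent}
Let $(z_u)_{u\in V}$ be distinct points of a Euclidean space, and write
$(Lz)_u=\sum_vw_{uv}(z_u-z_v)$. For every $q\ge1$ there are linear subspaces
$T_u$ of dimension at most $q$ such that
\[
\sum_{u}\sum_{v}w_{uv}\,\dist(z_u-z_v,\,T_u)
\;\le\;4\kappa(n,q)\sum_u\|(Lz)_u\| .
\]
\end{theorem}

The factor $\kappa$ is $O(\sqrt{\ln n})$ once $q\ge\ell$, and it is bounded when
$q$ is a fixed positive power of $n$. Edge vectors can cancel on the right-hand
side, but not on the left. The proof is in Appendix~\ref{app:tangent}.

\subsection{Sparsifiers for Powers of the Laplacian}

\begin{theorem}[Upper bound]\label{thm:upper}
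There is an absolute constant $C$ such that, for $1\le\alpha\le2$ and
$0<\eps<1$, every connected weighted graph on $n$ nodes has a reweighted
subgraph that is an $(\alpha,\eps)$-sparsifier, has the same weighted degrees,
and has at most
\[
C\,n^{2-1/\alpha}\,\eps^{-2/\alpha}
\]
edges.
\end{theorem}

At $\alpha=1$ this is the known count $O(n/\eps^2)$, and at $\alpha=2$ it is
$O(n^{3/2}/\eps)$. The construction repeatedly deletes a quarter of the edges.
When $m=kn$, one round has $\delta_0=O(k^{-1/2})$ and
$\delta_1=O(\kappa\sqrt n/k)$. By Proposition~\ref{prop:powers} it distorts
$L^\alpha$ by $O((n^{\alpha-1}/k^\alpha)^{1/2})$, and these errors form a
geometric series. The proof is in Appendix~\ref{app:upper}.

\subsection{Embedding Geometry}

As in \cite{K26}, control of a Gram matrix passes to distances and class
statistics. Here every error is relative, and one subgraph serves a whole family
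of embeddings.

\begin{corollary}[Relative preservation of geometry]\label{cor:geometry}
Every connected weighted graph has a reweighted subgraph with $O(n^{3/2}/\eps)$
edges and the following property. For all $t\ge0$ and $-2\le\nu\le2$, the
embeddings $Z=(tI+L)^{\nu/2}$ and $\widetilde Z=(tI+\tL)^{\nu/2}$ satisfy
\[
(1-\eps)ZZ^\top\preceq\widetilde Z\widetilde Z^\top\preceq(1-\eps)^{-1}ZZ^\top .
\]
The same factors bound the change in every squared distance between rows. For
any partition of the nodes into classes, they also bound the change in every
squared distance between class means and in every eigenvalue of a class
covariance matrix.
\end{corollary}

The case $t=0$, $\nu=-2$ gives the biharmonic distance
$B(u,v)=\|L^{-1}(e_u-e_v)\|$. The proof is in Appendix~\ref{app:geometry}.

\section{Lower Bounds}

The lower bounds for $L^\alpha$ share one mechanism. Condition~\eqref{eq:def}
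forces $\tL$ to couple low and high eigenvectors of $L$ very weakly
(Lemma~\ref{lem:leak}), and a sparse block of edge weights cannot do so.

\subsection{Optimality for $1\le\alpha\le2$}

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $\alpha\ge1$ and $n^{-1/2}\le\eps\le1/2$. There is an unweighted complete
bipartite graph on $n$ nodes such that every $(\alpha,\eps)$-sparsifier of it,
whether or not a subgraph, has at least
$\frac1{384}n^{2-1/\alpha}\eps^{-2/\alpha}$ edges.
\end{theorem}

At $\eps=n^{-1/2}$ the bound is already of order $n^2$, so smaller $\eps$ needs
no separate treatment. The proof is in Appendix~\ref{app:lower}.

\subsection{Where Sparsification Becomes Impossible}

Theorem~\ref{thm:upper} extends neither to larger powers nor to normalized
Laplacians of general weighted graphs.

\begin{theorem}[Quadratic lower bounds]\label{thm:dense}
Fix $0<\eps<1$ and let $r\ge2$.
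\begin{enumerate}
\item[(a)] For $\alpha>2$ there is a weighted graph on $2r$ nodes all of whose
$(\alpha,\eps)$-sparsifiers have at least $\binom r2$ edges.
\item[(b)] For $\alpha>1$ there is a weighted graph on $3r$ nodes such that any
graph without isolated nodes satisfying \eqref{eq:def} for the two normalized
Laplacians has at least $(1-\eps)^2r^2/6$ edges.
\end{enumerate}
For fixed $\alpha$ and $\eps$, the ratio of the edge weights is polynomial in
$r$.
\end{theorem}

Thus the optimal exponent rises continuously from $1$ to $3/2$ as $\alpha$ goes
from $1$ to $2$, and then jumps to $2$. The proof is in
Appendix~\ref{app:dense}.

\subsection{Biharmonic Distances}

Preserving $\binom n2$ distances is a weaker demand than \eqref{eq:def}. For
subgraphs it does not lower the exponent.

\begin{theorem}[Pairwise lower bound]\label{thm:biharmonic}
Let $K\ge1$ and let $n$ be sufficiently large in terms of $K$. Let $G$ be the
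unweighted complete bipartite graph on $n$ nodes with one side of size
$\lfloor\sqrt n\rfloor$. Every connected reweighted spanning subgraph whose
biharmonic distances satisfy $B/K\le\widetilde B\le KB$ has at least
$n\lfloor\sqrt n\rfloor/(64K^4)$ edges.
\end{theorem}

The proof is in Appendix~\ref{app:biharmonic}.

\section{Conclusion}

For $1\le\alpha\le2$ and $\eps\le1/2$, preserving $L^\alpha$ with relative error
$\eps$ takes $\Theta(\min\{n^2,\ n^{2-1/\alpha}\eps^{-2/\alpha}\})$ edges in the
worst case. For $\alpha>2$ it can take order $n^2$ edges. Hence the additive
guarantees of \cite{K26} cannot be made relative at near-linear size, but
relative guarantees through second order hold with $O(n^{3/2}/\eps)$ edges.

\textbf{Limitations:} The bounds are worst-case, and particular graph families
may need far fewer edges. Theorem~\ref{thm:dense} uses weights; for unweighted
graphs and $\alpha>2$ we prove only the lower bound of
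Theorem~\ref{thm:lower}. The upper bound concerns the combinatorial Laplacian.
It transfers to the normalized one when all weighted degrees are equal, since
degrees are preserved. Theorem~\ref{thm:biharmonic} settles the dependence on
$n$ for pairwise distances, but not the dependence on $\eps$. We make no claim
of a near-linear running time.

\appendix

\section{Proofs}

\subsection{Quoted results and an auxiliary bound}

We use the following published results.
\begin{enumerate}
\item[(F1)] \emph{L\"owner--Heinz} \cite{Bhatia}. If $0\preceq A\preceq A'$ and
$0<p\le1$, then $A^p\preceq A'^p$. Inversion reverses the order of positive
definite matrices.
\item[(F2)] \emph{Measure of the spectral body} (the main theorem of \cite{RR20}
combined with \cite[Theorem~3]{JRT}). There is an absolute constant $C_0$ such
that, if $A_1,\dots,A_m$ are positive semidefinite $n\times n$ matrices with
$\sum_eA_e\preceq I$ and $m\ge100n$, then
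\[
\gamma\Big\{s\in\R^m:\ \Big\|\sum_es_eA_e\Big\|_2\le C_0\sqrt{n/m}\Big\}
\ge e^{-C_0m}.
\]
\item[(F3)] \emph{Partial coloring} \cite[Theorem~6]{RR23}. For each $a>0$ there
is a constant $C(a)$ with the following property. Let $\mathcal K\subseteq\R^m$
be symmetric and convex with $\gamma(\mathcal K)\ge e^{-am}$, and let $H$ be a
subspace of dimension at least $3m/4$. Then some
$s\in C(a)\mathcal K\cap H\cap[-1,1]^m$ has at least $m/2$ coordinates in
$\{-1,1\}$.
\item[(F4)] \emph{Gaussian correlation} \cite{Royen}. Closed symmetric convex
sets satisfy
$\gamma(\mathcal K\cap\mathcal K')\ge\gamma(\mathcal K)\gamma(\mathcal K')$.
\item[(F5)] An $n\times n$ matrix $\Gamma$ with independent standard Gaussian
entries satisfies $\mathbb E\|\Gamma\|_2\le2\sqrt n$ \cite{DS}.
\end{enumerate}

\begin{lemma}\label{lem:kappa}
If $n\ge2$, $0\le\theta\le1$ and $q\ge n^{\theta/2}$, then
$\kappa(n,q)^\theta$ is bounded by an absolute constant.
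\end{lemma}

\begin{proof}
We may assume $\theta>0$. From $\beta^2=-\ln(1-e^{-2\ell/q})$ we obtain
\[
\beta^2\ge e^{-2\ell/q}\qquad\text{and}\qquad\beta^2\ge\ln\frac q{2\ell}.
\]
If $q\ge4\ell^2$, the second bound gives
$\beta^2\ge\frac12\ln q\ge\frac\theta4\ln n$. Hence
$\kappa^{2\theta}\le(4/\theta)^\theta\le4$.

If $q<4\ell^2$, note that $\ln n\le\ell\le4\ln n$, so $\theta\ell\le8\ln q$. The
first bound gives
\[
\ln\kappa^{2\theta}\le\theta\ln\ell+\frac{2\theta\ell}q
\le\frac{8\ln(4\ell^2)\ln\ell}{\ell}+\frac{16\ln q}q .
\]
The right-hand side is bounded over $\ell\ge1$ and $q\ge1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:powers}}\label{app:powers}

Work on $\one^\perp$. There $(1-\delta)L\preceq\tL\preceq(1+\delta)L$, so $\tL$
is positive definite. The matrix function
\[
F(\zeta)=L^{\zeta/2}\big(L^{-1/2}\Delta L^{-1/2}\big)L^{-\zeta/2}
\]
is entire and is bounded on the strip $0\le\operatorname{Re}\zeta\le1$.
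Imaginary powers of $L$ are unitary. So $\|F\|_2\le\delta_0$ on the left edge of
the strip and $\|F\|_2\le\delta_1$ on the right edge. The three-lines theorem
gives
\[
\|L^{\alpha/2-1}\Delta L^{-\alpha/2}\|_2=\|F(\theta)\|_2
\le\delta_0^{1-\theta}\delta_1^\theta\le\delta .
\]
Since $L^{\alpha/2-1}\tL x=(I+F(\theta))L^{\alpha/2}x$, it follows that
\begin{equation}\label{eq:mixed}
(1-\delta)^2\,x^\top L^\alpha x\le(\tL x)^\top L^{\alpha-2}(\tL x)
\le(1+\delta)^2\,x^\top L^\alpha x .
\end{equation}
The exponent $\alpha-2$ lies in $[-1,0]$, so (F1) gives
\[
(1+\delta)^{-1}L^{\alpha-2}\preceq\tL^{\alpha-2}\preceq(1-\delta)^{-1}L^{\alpha-2}.
\]
Apply this to the vector $\tL x$, and use \eqref{eq:mixed} together with
$x^\top\tL^\alpha x=(\tL x)^\top\tL^{\alpha-2}(\tL x)$. We obtain
\[
\frac{(1-\delta)^2}{1+\delta}\,L^\alpha\preceq\tL^\alpha
\preceq\frac{(1+\delta)^2}{1-\delta}\,L^\alpha .
\]
Finally, $1+\delta\le e^\delta$ and $1-\delta\ge e^{-2\delta}$ for
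$0\le\delta\le1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:tangent}}\label{app:tangent}

Let $g$ be a standard Gaussian vector in the ambient space.

\paragraph{Step 1: cells of equal measure.}
For $\psi\in\R^V$ define
\[
\Phi(\psi)=\mathbb E\max_u\big(\langle g,z_u\rangle-\psi_u\big)
+\frac1n\sum_u\psi_u .
\]
This function is continuous and is unchanged when a constant is added to $\psi$.
Moreover,
\[
\Phi(\psi)\ge\frac1n\sum_u\psi_u-\min_u\psi_u
\ge\frac{\max_u\psi_u-\min_u\psi_u}{n}.
\]
Hence $\Phi$ has a minimizer $\psi$. Define the convex cells
\[
C_u=\{g:\ \langle g,z_u\rangle-\psi_u\ge\langle g,z_v\rangle-\psi_v
\text{ for all }v\}.
\]
The points $z_u$ are distinct, so ties have probability zero. By dominated
convergence, $\partial\Phi/\partial\psi_u=1/n-\gamma(C_u)$. Therefore
$\gamma(C_u)=1/n$ for every $u$.

Let $\bar g_u=\mathbb E[g\mid g\in C_u]$. Jensen's inequality gives
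\[
e^{\|\bar g_u\|^2}\le\mathbb E\big[e^{\langle\bar g_u,g\rangle}\mid g\in C_u\big]
\le n\,e^{\|\bar g_u\|^2/2},
\]
so $\|\bar g_u\|\le\sqrt{2\ln n}$.

\paragraph{Step 2: the total slack is small.}
Put $a_{uv}=w_{uv}(z_u-z_v)$ and define the affine functions
\[
f_{uv}(g)=\langle g,a_{uv}\rangle-w_{uv}(\psi_u-\psi_v),\qquad
f_u(g)=\sum_vf_{uv}(g)=\langle g,(Lz)_u\rangle-(L\psi)_u .
\]
Each $f_{uv}$ is nonnegative on $C_u$. Let
$\rho_u=\mathbb E[f_u(g)\mid g\in C_u]=f_u(\bar g_u)$. Since
$\sum_u(L\psi)_u=0$, the potential $\psi$ cancels in the sum over $u$:
\begin{equation}\label{eq:slack}
\sum_u\rho_u=\sum_u\langle\bar g_u,(Lz)_u\rangle
\le\sqrt{2\ln n}\,\sum_u\|(Lz)_u\| .
\end{equation}

\paragraph{Step 3: two-sided constraints.}
Fix $u$. By Markov's inequality, the convex set
$C_u'=\{g\in C_u:f_u(g)\le2\rho_u\}$ has measure at least $1/(2n)$. Let $\xi$
and $\eta$ be independent standard Gaussian vectors. The two vectors
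$(\xi\pm\eta)/\sqrt2$ are also independent and standard. So both lie in $C_u'$
with probability at least $1/(4n^2)=e^{-\ell}$. By Fubini's theorem, there is a
fixed value $g_0$ of $\xi/\sqrt2$ for which
\[
\mathbb P\big(g_0+\eta/\sqrt2\in C_u'\ \text{ and }\ g_0-\eta/\sqrt2\in C_u'\big)
\ge e^{-\ell}.
\]
Convexity gives $g_0\in C_u'$. Set $t_v=\sqrt2f_{uv}(g_0)\ge0$. On the event
above, $f_{uv}(g_0)\pm\langle\eta,a_{uv}\rangle/\sqrt2\ge0$ for both signs and
every $v$. Consequently,
\begin{equation}\label{eq:slabs}
\mathbb P\big(|\langle\eta,a_{uv}\rangle|\le t_v\text{ for all }v\big)\ge e^{-\ell},
\qquad\sum_vt_v\le2\sqrt2\,\rho_u .
\end{equation}

\paragraph{Step 4: choosing the subspace.}
Start with $T=\{0\}$. While some $v$ satisfies $\dist(a_{uv},T)>t_v/\beta$,
select such a $v$ and replace $T$ by the span of $T$ and $a_{uv}$. Suppose that
$j$ vectors are selected.

Consider one selection, and condition on the projection of $\eta$ onto the
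current $T$. This determines $\langle\eta,a_{uv'}\rangle$ for all previously
selected $v'$. The new variable $\langle\eta,a_{uv}\rangle$ is conditionally
Gaussian with standard deviation $\dist(a_{uv},T)>t_v/\beta$. So it lies in
$[-t_v,t_v]$ with conditional probability at most $\gamma([-\beta,\beta])$. The
square $[-\beta,\beta]^2$ lies in the disc of radius $\sqrt2\beta$, and
therefore
\[
\gamma([-\beta,\beta])\le(1-e^{-\beta^2})^{1/2}=e^{-\ell/q}.
\]
Multiplying over the selections and using \eqref{eq:slabs} gives
$e^{-\ell}\le e^{-j\ell/q}$. Hence $j\le q$.

Let $T_u$ be the final subspace. Then
\[
\sum_v\dist(a_{uv},T_u)\le\frac1\beta\sum_vt_v\le\frac{2\sqrt2\,\rho_u}{\beta}.
\]
Summing over $u$ and applying \eqref{eq:slack} proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

In the next two lemmas $G$ has $m=kn$ edges, where $k\ge100$ is real. We put
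$q=\lfloor k/16\rfloor$ and $\kappa=\kappa(n,q)$. For $s\in\R^E$, let
$\Delta(s)=\sum_es_ew_eb_eb_e^\top$.

\begin{lemma}\label{lem:subspace}
There is a subspace $H_0\subseteq\R^E$ of codimension at most $m/8$ on which
\[
\|L^{-1}\Delta(s)\|_F\le\sigma\|s\|,\qquad\sigma=64\kappa/k .
\]
\end{lemma}

\begin{proof}
The points $z_u=L^{-1}e_u$ are distinct because $G$ is connected. They satisfy
$(Lz)_u=L^{-1}Le_u=\Pi e_u$, which has norm at most $1$. Take the subspaces
$T_u$ of Theorem~\ref{thm:tangent}. Let $a_{uv}=w_{uv}(z_u-z_v)$, and let
$a_{uv}'$ be its projection onto $T_u^\perp$. Then
\[
\sum_u\sum_v\|a'_{uv}\|\le4\kappa n .
\]

Column $u$ of $L^{-1}\Delta(s)$ is $\sum_vs_{uv}a_{uv}$, where $v$ ranges over
the neighbors of $u$. Let $Y(s)$ be the matrix whose column $u$ is
$\sum_vs_{uv}a'_{uv}$. The two columns differ by a vector in $T_u$ that depends
linearly on $s$. So $L^{-1}\Delta(s)=Y(s)$ on a subspace of codimension at most
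$qn\le m/16$.

View $Y$ as a linear map from $\R^E$ to the matrices with the Frobenius norm. The
sum of its singular values is at most the sum of the norms of the images of the
standard basis vectors. That sum is at most
\[
\sum_{uv\in E}\big(\|a'_{uv}\|+\|a'_{vu}\|\big)\le4\kappa n .
\]
Hence at most $4\kappa n/\sigma=m/16$ singular values exceed $\sigma$. So
$\|Y(s)\|_F\le\sigma\|s\|$ on a subspace of codimension at most $m/16$. Let
$H_0$ be the intersection of the two subspaces.
\end{proof}

\begin{lemma}[One round]\label{lem:round}
There is a reweighted subgraph with at most $3m/4$ edges, the same weighted
degrees, and Laplacian $L+\Delta$, such that
\[
\|L^{-1/2}\Delta L^{-1/2}\|_2\le\frac{C_1}{\sqrt k},\qquad
\|\Delta L^{-1}\|_2\le\frac{C_1\kappa\sqrt n}{k},
\]
where $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto $H_0$, and let $g$ be a standard
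Gaussian vector in $\R^E$. By Lemma~\ref{lem:subspace}, the entries of
$L^{-1}\Delta(Pg)$ form a centered Gaussian vector with covariance at most
$\sigma^2I$. Adding a suitable independent centered Gaussian matrix therefore
gives a matrix distributed as $\sigma\Gamma$. Jensen's inequality and (F5) yield
$\mathbb E\|L^{-1}\Delta(Pg)\|_2\le2\sigma\sqrt n$. So the symmetric convex set
\[
\mathcal K_1=\{s:\ \|L^{-1}\Delta(Ps)\|_2\le4\sigma\sqrt n\}
\]
has Gaussian measure at least $1/2$.

The matrices $w_eL^{-1/2}b_eb_e^\top L^{-1/2}$ sum to $\Pi$. By (F2), the set
\[
\mathcal K_0=\{s:\ \|L^{-1/2}\Delta(s)L^{-1/2}\|_2\le C_0/\sqrt k\}
\]
has measure at least $e^{-C_0m}$. By (F4),
$\gamma(\mathcal K_0\cap\mathcal K_1)\ge e^{-(C_0+1)m}$.

Let $H$ consist of those $s\in H_0$ with $\sum_vs_{uv}w_{uv}=0$ for every $u$.
Its codimension is at most $m/8+n\le m/4$. By (F3), there is
$s\in H\cap[-1,1]^E$ that lies in an absolute multiple of
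$\mathcal K_0\cap\mathcal K_1$ and has at least $m/2$ coordinates equal to
$\pm1$. Replacing $s$ by $-s$ if necessary, at least $m/4$ coordinates equal
$-1$.

Give edge $e$ the weight $(1+s_e)w_e\ge0$. Then $\Delta=\Delta(s)$, the degrees
are unchanged, and at least $m/4$ edges disappear. Both norm bounds follow,
because $Ps=s$ and $\Delta L^{-1}=(L^{-1}\Delta)^\top$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\theta=\alpha-1$ and $k_*=Cn^{\theta/\alpha}\eps^{-2/\alpha}$, where
$C\ge100$ is chosen below. Starting from $G$, apply Lemma~\ref{lem:round} to the
current graph as long as its edge count $k_in$ satisfies $k_i>k_*$.

In each such round, $k_i\ge100n^{\theta/2}$, so
$q_i=\lfloor k_i/16\rfloor\ge n^{\theta/2}$ and Lemma~\ref{lem:kappa} applies.
Let $\delta_0$ and $\delta_1$ be the two bounds in Lemma~\ref{lem:round}. Then
\[
\delta_0^{1-\theta}\delta_1^\theta
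=C_1\,\kappa(n,q_i)^\theta\,\big(n^\theta/k_i^\alpha\big)^{1/2}.
\]
Since $k_i\le n$, we also have $\delta_0\le C_1(n^\theta/k_i^\alpha)^{1/2}$. Thus
both quantities are at most
\[
\delta^{(i)}:=C_2\big(n^\theta/k_i^\alpha\big)^{1/2}
\]
for an absolute constant $C_2$. We have $k_{i+1}\le\frac34k_i$, and $k_i>k_*$ in
every round performed. Therefore
\[
\sum_i\delta^{(i)}\le\frac{C_2}{1-\sqrt{3/4}}\big(n^\theta/k_*^\alpha\big)^{1/2}
\le8C_2C^{-1/2}\eps\le\frac{\eps}{10}
\]
once $C$ is large enough.

In particular, each $\delta^{(i)}\le1/2$. So each new graph is connected, and
Proposition~\ref{prop:powers} applies to every round. The final Laplacian
satisfies $e^{-\eps/2}L^\alpha\preceq\tL^\alpha\preceq e^{\eps/2}L^\alpha$,
which implies \eqref{eq:def}. The final graph has at most
$k_*n=Cn^{2-1/\alpha}\eps^{-2/\alpha}$ edges.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:geometry}}\label{app:geometry}

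Take the $(2,\eps)$-sparsifier of Theorem~\ref{thm:upper}. It is also a
$(1,\eps)$-sparsifier. Expanding the square gives
\[
(1-\eps)(tI+L)^2\preceq(tI+\tL)^2\preceq(1+\eps)(tI+L)^2 .
\]
Apply (F1) with $p=|\nu|/2$, and invert if $\nu<0$. When $t=0$, work on
$\one^\perp$. The case $\nu=0$ is trivial. This proves the Gram matrix bound.

Squared distances between rows, and between class means, have the form
$y^\top ZZ^\top y$ with $y$ independent of the graph. For a class of size $n_c$,
let $Q$ be the projection onto the zero-sum vectors supported on the class. The
class covariance is $Z^\top QZ/n_c$. It has the same eigenvalues as
$QZZ^\top Q/n_c$, and ordered eigenvalues are monotone in the Loewner order.
\qed

\subsection{Two lemmas for the lower bounds}

Write $\eps'=\eps/(1-\eps)$.

\begin{lemma}[Coupling between eigenvectors]\label{lem:leak}
Let $L$ and $\tL$ be positive semidefinite matrices satisfying \eqref{eq:def}
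with $\alpha\ge1$. If $Lx=\lambda x$ and $Lz=\mu z$ with $0<\lambda<\mu$, then
\[
|z^\top\tL x|\le\eps'\,\mu^{1-\alpha/2}\lambda^{\alpha/2}\,\|z\|\,\|x\| .
\]
\end{lemma}

\begin{proof}
The two matrices have the same kernel, and we work on its orthogonal complement.
Assume $\|x\|=\|z\|=1$. Put $A=L^\alpha$ and $\widetilde A=\tL^\alpha$. Then
$\widetilde A=A^{1/2}(I+M)A^{1/2}$ with $\|M\|_2\le\eps$. Since $z^\top Lx=0$,
the case $\alpha=1$ follows at once.

Let $p=1/\alpha<1$ and $c_p=\sin(\pi p)/\pi$. The formula
$a^p=c_p\int_0^\infty t^p\big(t^{-1}-(a+t)^{-1}\big)\,dt$ gives
\[
\tL-L=c_p\int_0^\infty t^p\big[(A+t)^{-1}-(\widetilde A+t)^{-1}\big]\,dt .
\]
Let $D=A^{1/2}(A+t)^{-1/2}$. Then
$\widetilde A+t=(A+t)^{1/2}(I+DMD)(A+t)^{1/2}$, and
\[
I-(I+DMD)^{-1}=DM(I+D^2M)^{-1}D .
\]
Hence the bracket in the integral equals
\[
A^{1/2}(A+t)^{-1}\;M(I+D^2M)^{-1}\;A^{1/2}(A+t)^{-1}.
\]
The middle factor has norm at most $\eps'$, because $\|D\|_2\le1$. With
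$a=\mu^\alpha$ and $b=\lambda^\alpha$, we get
\[
|z^\top\tL x|\le\eps'\sqrt{ab}\;c_p\int_0^\infty\frac{t^p\,dt}{(a+t)(b+t)}
=\eps'(\mu\lambda)^{\alpha/2}\frac{\mu-\lambda}{\mu^\alpha-\lambda^\alpha}.
\]
The claim follows from $\mu^\alpha-\lambda^\alpha\ge\mu^{\alpha-1}(\mu-\lambda)$.
\end{proof}

\begin{lemma}[Counting entries]\label{lem:count}
The number of nonzero entries of a nonzero $k\times N$ matrix $R$ satisfies
\[
\nnz(R)\ge
\frac{(\one^\top R\one)^2}{k\|\Pi R\Pi\|_2^2+\|R\one\|^2/N+\|R^\top\one\|^2/k}.
\]
\end{lemma}

\begin{proof}
The decomposition $R=\Pi R\Pi+\Pi R(I-\Pi)+(I-\Pi)R$ is orthogonal for the
Frobenius inner product. The squared norms of its three terms are at most the
three terms of the denominator. By Cauchy--Schwarz,
$(\one^\top R\one)^2\le\nnz(R)\|R\|_F^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $X=n^{1-1/\alpha}\eps^{-2/\alpha}$. Since $4\le\eps^{-2}\le n$, we have
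$4\le X\le n$. Put $k=\lfloor X/4\rfloor\ge X/8$ and $N=n-k\ge3n/4$. Let $G$ be
the complete bipartite graph with $k$ \emph{hubs} and $N$ \emph{leaves}.
Zero-sum vectors supported on the leaves have eigenvalue $k$. Zero-sum vectors
supported on the hubs have eigenvalue $N>k$.

Let $R$ be the $k\times N$ matrix of hub--leaf weights in an
$(\alpha,\eps)$-sparsifier. Lemma~\ref{lem:leak} and $\eps'\le2\eps$ give
\[
\|\Pi R\Pi\|_2^2\le4\eps^2N^{2-\alpha}k^\alpha
\le N\Big(\frac n{4N}\Big)^{\alpha-1}\le N .
\]
Degrees and cuts are preserved within $1\pm\eps$. So the row sums of $R$ are at
most $2N$, its column sums are at most $2k$, and $\one^\top R\one\ge kN/2$.
Lemma~\ref{lem:count} yields
\[
\nnz(R)\ge\frac{(kN/2)^2}{kN+4kN+4kN}=\frac{kN}{36}\ge\frac{nX}{384},
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:dense}}\label{app:dense}

\paragraph{Part (a).}
Take a clique on nodes $1,\dots,r$ with edge weights $W/r$, where $W\ge1$. Attach
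a pendant node $i'$ to each $i$ by an edge of weight $1$. Write vectors as pairs,
with the clique part first.

For $y\perp\one$, the Laplacian acts on the vectors $(ay,by)$ through the matrix
$\left(\begin{smallmatrix}W+1&-1\\-1&1\end{smallmatrix}\right)$. Its eigenvalues
satisfy $0<\lambda<1$ and $\mu>W+1$. The corresponding eigenvectors are $(t,1)$
and $(1,-t)$, where
\[
\frac1{W+1}\le t=\frac1{W+1-\lambda}\le\frac1W .
\]
The vector $(-\one,\one)$ has eigenvalue $2$.

Let $\tw$ be the weights of an $(\alpha,\eps)$-sparsifier. Every pendant node has
weighted degree at most $2$ in it. Fix $j$, and for $i\ne j$ put
\[
c_i=t\,\tw_{ij}+\tw_{ij'} .
\]
We show that every $c_i$ is positive.

The vector $x=(te_j,e_j)$ has norm at most $\sqrt2$. It is an orthogonal sum of a
constant vector, a $\lambda$-eigenvector and a $2$-eigenvector. For $i,l\ne j$,
the vector $z=(e_i-e_l,\,-t(e_i-e_l))$ satisfies $Lz=\mu z$ and $\|z\|\le2$.
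Since $\alpha>2$, Lemma~\ref{lem:leak} gives
\[
|z^\top\tL x|\le6\cdot2^{\alpha/2}\,\eps'\,W^{1-\alpha/2}.
\]
For $i\ne j$ we have $(\tL x)_i=-c_i$ and $(\tL x)_{i'}\in[-2,0]$. Therefore
\[
|c_i-c_l|\le\delta:=6\cdot2^{\alpha/2}\,\eps'\,W^{1-\alpha/2}+2/W .
\]

Node $j$ has weighted degree at least $(1-\eps)(W+1)$ in the sparsifier. At most
$2r$ of this weight goes to pendant nodes. Hence
$\sum_{l\ne j}c_l\ge1-\eps-2r/W$. Choose
$W=O_{\alpha,\eps}(r^{\max\{1,\,2/(\alpha-2)\}})$ so large that
\[
2r/W\le(1-\eps)/2\qquad\text{and}\qquad\delta<(1-\eps)/(2r).
\]
Then some $c_l$ is at least $(1-\eps)/(2r)$, and so every $c_i$ is positive.

Thus, for each pair $i<j$, the sparsifier contains the edge $ij$ or the edge
$ij'$. Different pairs give different edges.

\paragraph{Part (b).}
Take three sets $U,S,S'$ of size $r$. Join every node of $U$ to every node of
$S\cup S'$ with weight $1/(2r)$. Add a perfect matching between $S$ and $S'$ with
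weights $W$. Nodes of $U$ have degree $1$, and the other nodes have degree
$d=W+1/2$.

Let $\mathcal L=D^{-1/2}LD^{-1/2}$ be the normalized Laplacian, where $D$ is the
degree matrix. For $y,y'\perp\one$, the vector $x=(0,y,y)$ has eigenvalue
$1/(2d)$, and $z=(y',0,0)$ has eigenvalue $1$.

Suppose that $\widetilde{\mathcal L}$ satisfies \eqref{eq:def} relative to
$\mathcal L$. The two kernels coincide, so the two degree vectors are
proportional. Scaling all weights does not change $\widetilde{\mathcal L}$, so we
may assume that the degrees are equal. By (F1), we then have
$(1-\eps)L\preceq\tL\preceq(1+\eps)L$.

Let $R_{ij}$ be the total weight in the sparsifier between node $i\in U$ and the
$j$th matched pair. Then $z^\top\widetilde{\mathcal L}x=-y'^\top Ry/\sqrt d$, and
Lemma~\ref{lem:leak} gives
\[
\|\Pi R\Pi\|_2\le\eps'(2d)^{(1-\alpha)/2}.
\]
Choose $W=O_{\alpha,\eps}(r^{1/(\alpha-1)})$ so that the right-hand side is at
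most $r^{-1/2}$.

The row sums of $R$ are at most $1$. In $G$, each matched pair has cut value $1$
and the set $U$ has cut value $r$. So the column sums of $R$ are at most $2$, and
$\one^\top R\one\ge(1-\eps)r$. Lemma~\ref{lem:count} gives
$\nnz(R)\ge(1-\eps)^2r^2/(1+1+4)$. Each nonzero entry accounts for a different
edge. \qed

\subsection{Proof of Theorem~\ref{thm:biharmonic}}\label{app:biharmonic}

The graph $G$ has $k=\lfloor\sqrt n\rfloor$ hubs and $N=n-k$ leaves. By the
eigenvectors in Appendix~\ref{app:lower}, two hubs are at biharmonic distance
$\sqrt2/N$ and two leaves are at distance $\sqrt2/k$. All hub--leaf distances are
equal by symmetry. By the triangle inequality, they are at least $1/(\sqrt2k)$.

In the subgraph, let $z_u=\tL^{-1}e_u$, so that
\begin{equation}\label{eq:balance}
\sum_v\tw_{uv}(z_u-z_v)=\Pi e_u\qquad\text{for every }u .
\end{equation}
The convex hull of the hub points has diameter at most $\rho=\sqrt2K/N$.

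For a leaf $v$ of weighted degree $d_v$, put $p_{vh}=\tw_{vh}/d_v$ and
$\bar z_v=\sum_hp_{vh}z_h$. All neighbors of $v$ are hubs, so $\bar z_v$ lies in
that convex hull. Equation~\eqref{eq:balance} at $v$ reads
$d_v(z_v-\bar z_v)=\Pi e_v$. For large $n$,
\[
\|z_v-\bar z_v\|\ge\frac1{\sqrt2Kk}-\rho\ge\frac1{2Kk},
\]
and hence $d_v\le2Kk$.

Now fix a hub $h$. Let $s\ge1$ be its number of neighbors in the subgraph, and
let $P=\sum_vp_{vh}>0$. Substituting $z_v=\bar z_v+\Pi e_v/d_v$ into
\eqref{eq:balance} at $h$ gives
\[
\sum_v\tw_{vh}(z_h-\bar z_v)=\Pi y,\qquad y=e_h+\sum_vp_{vh}e_v .
\]
The left-hand side has norm at most $2Kk\rho P$. The vector $y$ has $s+1$
nonzero entries. If $s+1\le n/2$, Cauchy--Schwarz gives
\[
\|\Pi y\|^2\ge\Big(1-\frac{s+1}n\Big)\|y\|^2\ge\frac{P^2}{2s}.
\]
Combining the two bounds, and using $N\ge n/2$ and $k^2\le n$,
\[
s\ge\frac1{8K^2k^2\rho^2}=\frac{N^2}{16K^4k^2}\ge\frac n{64K^4}.
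\]
If $s+1>n/2$, then $s\ge n/(64K^4)$ holds trivially. Summing over the $k$ hubs
proves the theorem. \qed

\end{document}
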